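# From Semiglobal Practical to Global Asymptotic Stability: The Memory Needed to Tune Gain-Parametrized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time systems, possibly constrained and set-valued, with locally bounded, closed-graph dynamics. A compact set is assumed to be semiglobally, practically, asymptotically stable (SPAS) as the gains range over a decreasing sequence of closed, locally path-connected sets. We ask how many states a time-invariant gain tuner, continuous away from the target, needs in order to make this set and the tuner's rest state globally asymptotically stable. In the worst case over such systems, the answer is zero if the gain sets have a common point, one if they have none but have nested connected components, and infinity otherwise. The one-state tuner measures only a scalar residual and requires no nominal system. For exponential SPAS with polynomial Lipschitz bounds, two states give exponential convergence. One state also suffices for differential equations with bounded overshoot whose gain sets have nested components.

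## I. Introduction

We determine when the gains of a *semiglobally, practically, asymptotically stable* (SPAS) system can be tuned continuously so as to produce global asymptotic stability. Our main result gives the exact worst-case amount of memory that this requires.

Kvaternik [1] formulates SPAS directly in terms of sets of gains, and gives a sufficient Lyapunov condition for it. In that formulation there need be no nominal system, and the SPAS set $\mathcal A$ need not be an attractor for any value of the gains. Related definitions appear in [2], [3]. In general, each fixed gain leaves a residual error and works only for a bounded set of initial conditions. It is natural to ask whether both limitations disappear once the gains are allowed to tune themselves.

Several partial answers are known. Sontag [4, §2.1] describes a scalar continuous-time system with smooth semiglobal stabilizers and no continuous static global stabilizer. Continuous scheduling succeeds for families with suitable Lyapunov structure, such as nested level sets or a transversality property [5], [6]. Discrete logic can combine controllers that work on different scales [7]–[9], and gains that grow with time yield exact convergence in extremum seeking [10]. A need for memory has also been established in the robust stabilization of linear systems [11]. To our knowledge, no earlier result obtains a continuous, time-invariant, globally stabilizing tuner from SPAS and the topology of the gain sets alone.

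The difficulty is that SPAS says nothing about gains that change. A continuous tuner must use intermediate gains, and each change may start a new transient. The definition in [1] even permits peaking [12], so that a larger basin may come with a still larger transient.

We show that one fixed, piecewise-affine scalar recursion overcomes this difficulty whenever the gain sets have nested components. Only two functions of one variable depend on the system. Two counterexamples show that neither the memory nor the condition on the components can be removed. We also obtain a converse Lyapunov theorem in one extra dimension, and results on exponential rates and on continuous time.

The tuner borrows its dead band from the play operator of hysteresis theory [13]. Its search for a larger basin follows the idea of zooming out in [7], and a staggered arrangement of the gain changes replaces the discrete logic used there. The proof of the exponential rate uses an average dwell-time count in the spirit of [14].

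Section II contains the definitions and theorems, and Section III gives examples. The proofs are in Section IV, and Section V concludes.

*Notation and Preliminaries.* We write $|\xi|_{\mathcal A}$ for the Euclidean distance from $\xi$ to $\mathcal A$, $\mathbf P_S$ for the projection onto a closed convex set $S$, and $(a)_+=\max\{a,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings. A set-valued map is *regular* if it has nonempty values, has a relatively closed graph, and maps compact sets to bounded sets. We use two published facts.

**Fact 1** ([15], [16, Ch. 7]). Let $X\subset\mathbb R^N$ be closed and let $\Phi:X\rightrightarrows X$ be regular. Suppose that a compact set $S\subset X$ is stable for $x^+\in\Phi(x)$ and attracts every solution. Then all solutions satisfy $|x(t)|_S\le\beta(|x(0)|_S,t)$ for some $\beta\in\mathcal{KL}$. Moreover, there are a smooth $V$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\alpha_1(|x|_S)\le V(x)\le\alpha_2(|x|_S)$ and $V(x')\le e^{-1}V(x)$ for all $x\in X$ and $x'\in\Phi(x)$.

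**Fact 2** ([17, Ch. V, §14]). If a closed subset of $\mathbb R^2$ separates two points, then one of its connected components separates them.

## II. Global Tuning of SPAS Systems

Let $\Xi\subset\mathbb R^n$ be closed, let $\mathcal A\subset\Xi$ be nonempty and compact, and let $P\subset\mathbb R^m$. Our systems have the form
$$\xi^+\in F(\xi;\pi),\qquad \xi\in\Xi,\quad\pi\in P,\tag{1}$$
where $F:\Xi\times P\rightrightarrows\Xi$ is regular. This includes the systems $\xi^+=\mathbf P_\Xi[f(\xi;\pi)]$ of [1] with continuous $f$. A *$\pi$-solution* is a solution with the gain frozen at $\pi$.

**Definition II.1.** A *tuning rule* is a sequence $P_1\supset P_2\supset\cdots$ of nonempty subsets of $P$, each closed in $P$ and locally path-connected. It is *linked* if there are connected components $C_k$ of $P_k$ with $C_1\supset C_2\supset\cdots$.

**Definition II.2.** The set $\mathcal A$ is *SPAS under the rule* $(P_k)$ if the following hold.

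- **(S)** For every $\rho>0$ there are $\delta>0$ and $k$ such that, for all $\pi\in P_k$, every $\pi$-solution with $|\xi(0)|_{\mathcal A}\le\delta$ satisfies $|\xi(t)|_{\mathcal A}\le\rho$ for all $t$.
- **(A)** For all $\sigma>\rho>0$ there is $k$ such that, for each $\pi\in P_k$, there is $T$ for which every $\pi$-solution with $|\xi(0)|_{\mathcal A}\le\sigma$ satisfies $|\xi(t)|_{\mathcal A}\le\rho$ for all $t\ge T$.

**Definition II.3.** A *tuner of order* $q\ge0$ is a continuous map $(\Pi,Z)$ from $(\Xi\times\mathbb R^q)\setminus(\mathcal A\times\{0\})$ to $P\times\mathbb R^q$. It is *stabilizing* if there is $\beta\in\mathcal{KL}$ such that all solutions of
$$\xi^+\in F(\xi;\Pi(\xi,z)),\qquad z^+=Z(\xi,z)$$
satisfy
$$|\xi(t)|_{\mathcal A}+\|z(t)\|\le\beta\big(|\xi(0)|_{\mathcal A}+\|z(0)\|,\,t\big).\tag{2}$$
A solution that reaches the *target* $\mathcal A\times\{0\}$ is stopped there.

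A *residual* is a continuous function $h:\Xi\to[0,\infty)$ that vanishes exactly on $\mathcal A$ and has compact sublevel sets.

**Theorem II.1.** *Let $(P_k)$ be a tuning rule.*

*(a) If $\bigcap_kP_k\neq\emptyset$, then a constant gain is stabilizing for every system (1) for which $\mathcal A$ is SPAS under the rule.*

*(b) If the rule is linked, then for every such system and every residual $h$ there are $\kappa\in\mathcal K_\infty$ and a continuous $G:(0,\infty)\to P$ for which the following tuner of order one is stabilizing:*
$$\begin{aligned}
&y=\kappa(h(\xi)),\qquad w=\max\{|z|,\min\{y,1\}\},\qquad \pi=G(w),\\
&z^+=w-\big(2^{-7}\min\{w,1\}-y\big)_++\min\{(y-1)_+,1\}.
\end{aligned}\tag{3}$$

*(c) If $\bigcap_kP_k=\emptyset$, then there is a continuous, single-valued planar system whose origin is SPAS under the rule and which has no stabilizing tuner of order zero.*

*(d) If the rule is not linked, then there is a continuous, single-valued scalar system whose origin is SPAS under the rule and which has no stabilizing tuner of any order.*

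A rule with a common point is linked. The least order that suffices for all systems under a given rule is therefore $0$, $1$ or $\infty$, and the theorem says which.

**Corollary II.1.** *In case (b) there is a smooth function $V(\xi,z)$, positive definite and radially unbounded on $\Xi\times\mathbb R$ with respect to $\mathcal A\times\{0\}$, such that $V(\xi^+,z^+)\le e^{-1}V(\xi,z)$ along (1), (3).*

The next theorem preserves exponential convergence.

**Theorem II.2.** *Consider $\xi^+=f(\xi;p)$ on $\Xi$, with $p\in[1,\infty)$. Suppose that there are $C,\nu\ge1$ and $\lambda\in(0,1)$ such that*

- **(E1)** *every $p$-solution with $|\xi(0)|_{\mathcal A}\le p$ satisfies $|\xi(t)|_{\mathcal A}\le C\lambda^t|\xi(0)|_{\mathcal A}+1/p$;*
- **(E2)** *$\|f(\xi;p)-f(\xi';p')\|\le Cr^\nu(\|\xi-\xi'\|+|p-p'|)$ whenever $|\xi|_{\mathcal A},|\xi'|_{\mathcal A},p,p'\le r$.*

*Then a tuner of order two, measuring only $|\xi|_{\mathcal A}$, achieves (2) with $\beta(r,t)=\chi(r)e^{-\mu t}$ for some $\chi\in\mathcal K_\infty$ and $\mu>0$.*

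For differential equations we read Definition II.2 with real $t$, and we add the bound on overshoot that is customary in that setting [2].

- **(B)** For every $\sigma>0$ there are $R$ and $k$ such that, for all $\pi\in P_k$, every $\pi$-solution with $|\xi(0)|_{\mathcal A}\le\sigma$ satisfies $|\xi(t)|_{\mathcal A}\le R$ for all $t$.

**Theorem II.3.** *Let $f:\mathbb R^n\times P\to\mathbb R^n$ be continuous, and let $\dot\xi=f(\xi;\pi)$ satisfy (S), (A) and (B) under a linked rule. For every residual $h$ there are $\kappa\in\mathcal K_\infty$ and a continuous $G:(0,\infty)\to P$ such that, under*
$$y=\kappa(h(\xi)),\qquad\pi=G(\max\{z,y\}),\qquad\dot z=(2y-z)_+-(2^{-8}z-y)_+,\tag{4}$$
*all solutions starting off the target with $z(0)\ge0$ exist for all time and satisfy a common estimate (2).*

**Remark II.1 (Relation to [1]).** Definition II.2 is the definition in [1] with arbitrarily small residual radii, and with stability and attractivity required for a common sequence of gain sets. Theorem II.1 assumes neither (B) nor any uniformity of $T$ in $\pi$.

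**Remark II.2 (Continuity at the target).** The target is excluded in Definition II.3 because the gain may have no limit in $P$ there. The tuners (3) and (4), and that of Theorem II.2, never reach the target from outside.

Often the resulting feedback is continuous everywhere. Suppose that $g$ is continuous and that a continuous family $u=K(x;p)$ makes the origin SPAS for $x^+=g(x,u)$ under $P_k=[k,\infty)$. Suppose also that $K(x;p)\to0$ as $(x,1/p)\to0$. Our construction has $G(w)\to\infty$ as $w\to0$, so both $u$ and $z^+$ extend continuously by zero. We obtain a globally stabilizing dynamic feedback of order one that is continuous on all of $\mathbb R^{n+1}$.

**Remark II.3 (How the tuner acts).** The recursion (3) lowers $w$ when the residual is far below it, and holds $w$ throughout a wide dead band. When the residual is large, $w$ counts upward in unit steps. The function $G$ selects gains deep in the rule both for small $w$, to improve precision, and for large $w$, to enlarge the basin.

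## III. Examples

**Example III.1 (Iterative methods).** Consider $\xi^+\in\mathbf P_\Xi(\xi-\alpha\Psi(\xi))$, with $\Xi$ convex, $\Psi$ regular and $\alpha\in P=(0,1]$. The instruction to take $\alpha$ small enough is the linked rule $P_k=(0,1/k]$. Whenever $\mathcal A$ is SPAS under this rule, (3) is a time-invariant step-size law that gives global asymptotic stability. The same holds for several parameters that must be chosen in order, as in the rule $P_k=\{(\alpha,\epsilon):0<\epsilon\le1/k,\ 0<\alpha\le\epsilon^3\}$.

**Example III.2 (A system that needs memory).** Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbf e(\theta)$ be the unit complex number whose argument is $\theta$ full turns, so that $\mathbf e(1/4)=i$. For $p\ge1$ let
$$\xi^+=\big(\min\{|a|,1/p\}+\max\{2b,-b/2\}\big)\,\mathbf e(p),\qquad a+ib=\xi\,\mathbf e(-p).\tag{5}$$
With $p$ frozen, $b=0$ after one step. Hence
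$$|\xi(t)|\le3|\xi(0)|\quad(t\ge0),\qquad|\xi(t)|\le1/p\quad(t\ge2).\tag{6}$$
The system satisfies (E1) and (E2), so a tuner of order two makes it converge exponentially. Nevertheless, we show in §IV-D that every continuous schedule $p=p(\xi)$ creates a nonzero orbit of period one or two.

**Example III.3 (Excluded gains).** Suppose that a frequency must be large and must also avoid resonance bands, so that $P_k=\bigcup_{j\ge k}[j+\frac14,j+\frac34]$ in $P=[1,\infty)$. This rule is not linked. By Theorem II.1(d), SPAS under it does not guarantee a stabilizing tuner of any order.

## IV. Proofs of the Theorems

Part (a) of Theorem II.1 follows from Fact 1, since a gain in $\bigcap_kP_k$ makes $\mathcal A$ stable and globally attractive. We prove (b) in §§IV-A to IV-C, and (c) and (d) in §IV-D.

### A. Preliminaries

Let $C_1\supset C_2\supset\cdots$ be nested components. Each is path-connected. Choose $\pi_k\in C_k$ and join $\pi_k$ to $\pi_{k+1}$ inside $C_k$. This gives a continuous $\gamma:[1,\infty)\to P$ with $\gamma([k,\infty))\subset P_k$. We refer to $\gamma(p)$-solutions as $p$-solutions. Conditions (S) and (A) remain true with $h$ in place of $|\cdot|_{\mathcal A}$.

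**Construction IV.1 (The function $\kappa$).** Set $\rho_4=1$. For $k=3,2,1,0,-1,\dots$, let $\rho_k\le\rho_{k+1}/2$ be a number $\delta$ supplied by (S), in terms of $h$, for $\rho=\rho_{k+1}$. Choose $\kappa\in\mathcal K_\infty$ with $\kappa(\rho_k)=2^k$, and put $y=\kappa(h(\xi))$. ◇

For each integer $k\le3$ and each pair $0<r<R$, the following properties hold for all sufficiently large $p$.

- $(S_k)$ Every $p$-solution with $y(0)\le2^k$ has $y(t)\le2^{k+1}$ for all $t$.
- $(A_{r,R})$ There is an integer $T\ge1$ such that every $p$-solution with $y(0)\le R$ has $y(T)<r$.

Since $F$ has nonempty values, $(S_k)$ also applies to finite pieces of $p$-solutions, and in particular to single steps. We take $G=\gamma\circ\varphi$, with $\varphi$ defined by the next two constructions.

**Construction IV.2 ($\varphi$ on $(0,1]$).** Let $l_j=8^{-j}$ and $d(w)=2^{-7}\min\{w,1\}$. Choose $\varphi:(0,1]\to[1,\infty)$ continuous, nonincreasing and unbounded, constant on $[1/8,1]$, and constant on $[l_j,4l_j]$ for every $j\ge1$. Take the constant values so large that every $p\ge\varphi(4l_j)$ satisfies $(A_{d(l_{j+1}),1})$, and satisfies $(S_k)$ whenever $l_j/32\le2^k\le8$. ◇

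**Construction IV.3 ($\varphi$ on $[1,\infty)$).** Set $a_1=1$ and $p_0=\varphi(1)$. Suppose that $a_i$ and $p_{i-1}$ are given. Let $R_i\ge16$ bound $y$ on all states reachable from $\{y\le i+1\}$ in at most $a_i+2$ steps, using arbitrarily varying parameters in $[1,p_{i-1}]$. Such a bound exists by regularity.

Choose $p_i\ge p_{i-1}$ satisfying $(A_{2^{-7},R_i})$, with time $T_i$, and put
$$I_i=(a_i,a_i+\tfrac12),\qquad a_{i+1}=a_i+T_i+\tfrac32.$$
Let $\varphi$ pass affinely from $p_{i-1}$ to $p_i$ on $I_i$, and let it equal $p_i$ on $[a_i+\frac12,a_{i+1}]$. ◇

The intervals $I_i$ are staggered:
$$w\in I_i,\ w'\in I_{i+1}\quad\Longrightarrow\quad T_i+1<w'-w<T_i+2.\tag{7}$$
A counter that advances in unit steps therefore cannot visit two consecutive ones. Note also that every value of $\varphi$ is at least $\varphi(4l_1)$, and so has the properties listed in Construction IV.2 for $j=1$.

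Off the target, (3) gives $z^+\ge w/2>0$. Hence solutions that start off the target never stop.

### B. Stability

**Claim IV.1.** *If $j\ge1$ and $w(t_0)\le l_j$, then $w(t)\le4l_j$ for all $t\ge t_0$.*

*Proof.* Suppose that $t$ is the first later time with $w(t)>4l_j$. Let $s$ be the last time before $t$ with $w(s)\le l_j$. For $s\le\tau<t$ we have $w(\tau)\le1/2$, and so $y(\tau)\le w(\tau)$ and $z(\tau+1)\le w(\tau)$.

Property $(S_k)$ gives $y(s+1)\le2l_j$. For $s<\tau<t$ we have $w(\tau)\in[l_j,4l_j]$, so the gain is constant. A second application of $(S_k)$ gives $y(t)\le4l_j$. Since also $z(t)\le4l_j$, we get $w(t)\le4l_j$, a contradiction. ◇

The sets $\{w\le l_j\}$ form a basis of neighborhoods of the target. Hence the target is stable.

### C. Global Attractivity

By Claim IV.1 it suffices to show that $\inf_tw(t)=0$ along every solution. Call a time $t$ a *descent* if $y(t)<d(w(t))$.

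**Claim IV.2.** *If $\inf_tw(t)>0$, then there are only finitely many descents and $w(t)\to\infty$.*

*Proof.* Either $w>l_1$ at all times, or there is a largest $j\ge1$ such that $w\le l_j$ at some time. In the first case put $\ell=l_1$. In the second put $\ell=l_{j+1}$ and discard an initial segment, so that $\ell<w\le4l_j$ by Claim IV.1. In both cases
$$w(t)>\ell,\qquad d(w(t))\le\ell/4\qquad\text{for all }t.$$
On the closure of the range of $w$, the values of $\varphi$ satisfy $(A_{d(\ell),1})$, and they satisfy $(S_k)$ for $2^k=\ell/4$ and $2^k=\ell/2$.

Suppose that $s$ is a descent. We show by induction that $y(t)\le\ell$ for all $t\ge s$. Assume this on $[s,t]$, and let $s'$ be the last descent in $[s,t]$. Then $y(s')<\ell/4$, so $y(s'+1)\le\ell/2$. On $(s,t]$ we have $w=z$, because $y\le\ell<w$. Both correction terms in (3) vanish on $(s',t]$, so $w$ and the gain are constant there. Thus $y(t+1)\le\ell$, which completes the induction. It follows that $w=z$ is nonincreasing after $s$.

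If there is no descent, then $w$ is nondecreasing. In either case $w$ has a limit $w_*\in[\ell,\infty]$.

Suppose that $w_*<\infty$. In each of the two cases, one correction term in (3) is eventually zero and the other is at most $|w(t+1)-w(t)|$. Both therefore tend to zero, so
$$d(w_*)\le\liminf y(t)\le\limsup y(t)\le1.$$
By a diagonal argument, some sequence of time shifts of $\xi(\cdot)$, with shifts tending to infinity, converges pointwise. Since $F$ has a closed graph, the limit is a $\varphi(w_*)$-solution. It satisfies $d(\ell)\le y\le1$ at all times, contrary to $(A_{d(\ell),1})$. Hence $w_*=\infty$, and there is no descent after the discarded segment. ◇

**Claim IV.3.** *No solution has finitely many descents and $w(t)\to\infty$.*

*Proof.* After a shift of time, such a solution satisfies
$$w\ge1,\qquad y\ge2^{-7},\qquad w^+=w+\min\{(y-1)_+,1\}$$
at all times. Call a step *full* if $y\ge2$, so that $w^+=w+1$. For every $i$,
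$$w(t)\in[a_i+\tfrac12,a_i+\tfrac32]\quad\Longrightarrow\quad y(t)>R_i.\tag{8}$$
Indeed, the next $T_i$ steps use the parameter $p_i$, and $y(t)\le R_i$ would give $y(t+T_i)<2^{-7}$.

Let $i$ be so large that $y(0)\le i+1$ and $w(0)\le a_i$. Let $t_i$ be the first time with $w>a_i$, so that $w(t_i)\le a_i+1$. At most $a_i$ full steps precede $t_i$. Going back to the last earlier time with $y<2$, or to time $0$ if there is none, we see that $y(t_i)\le R_i$. By (8), $w(t_i)\in I_i$.

Let $s_i$ be the last time with $w\in I_i$. By (8), $y(s_i+1)>16$. Thus $(S_3)$ gives
$$y(s_i)>8\qquad\text{for all large }i.\tag{9}$$

By (7), not every step in $[s_i,s_{i+1})$ is full. Let $s$ be the last one that is not. Then $y(s)<2$, and $y(s+1)\le4$ by $(S_1)$. For $s<t<s_{i+1}$ we have
$$a_i+\tfrac12\le w(t)\le w(s_{i+1})-1<a_{i+1},$$
so the parameter equals $p_i$. Now $(S_2)$ gives $y(s_{i+1})\le8$, contradicting (9). ◇

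Every solution therefore converges to the target. Extend the closed loop by assigning the value $\mathcal A\times\{0\}$ at each point of the target. The extended map is regular off the target, because $G(w)$ is continuous there. It is regular at the target by Claim IV.1. Fact 1 now gives (2) and Corollary II.1. This proves (b).

### D. The Lower Bounds

In both (c) and (d) we have $\bigcap_kP_k=\emptyset$.

**Construction IV.4 (A function that measures depth in the rule).** Let $C$ be a component of $P_k$. By local connectedness, both $C$ and $P_k\setminus C$ are closed in $P$. Let $C'$ be the component of $P_{k-1}$ containing $C$, and define
$$U_k(C)=\{\pi\in P:\operatorname{dist}(\pi,C)<\operatorname{dist}(\pi,P_k\setminus C)\}\cap U_{k-1}(C').$$
The last intersection is omitted for $k=1$, and the distance to the empty set is infinite. For fixed $k$, these sets are disjoint open neighborhoods of the components. Let $U_k$ be their union.

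Choose continuous functions $g_k:P\to[0,1]$ that vanish exactly on $P_k$ and equal $1$ outside $U_k$. Put $g=\sum_{k\ge1}2^{-k}g_k$. Then
$$0<g\le1,\qquad g\le2^{-k}\text{ on }P_k,\qquad\{g<2^{-k}\}\subset U_k.\qquad ◇$$

*Proof of (d).* The origin is SPAS for $\xi^+=g(\pi)$ on $\mathbb R$. Suppose that a tuner of order $q$ is stabilizing. Its closed-loop map $\Phi$ is a continuous self-map of the convex set $(0,\infty)\times\mathbb R^q$.

Let $\Gamma$ on $[0,1]$ parametrize the segment from a point of this set to its image. Extend it continuously by $\Gamma(s+1)=\Phi(\Gamma(s))$. By (2), $\Gamma(s)\to0$ as $s\to\infty$.

The number $g(\Pi(\Gamma(s)))$ is the first coordinate of $\Gamma(s+1)$, so it tends to zero. For each $k$, a tail of the path $\Pi\circ\Gamma$ therefore lies in $U_k$, and hence in a single set $U_k(C_k)$. Since $U_{k+1}(C_{k+1})$ meets $U_k(C_k)$, the construction forces $C_{k+1}\subset C_k$. Thus the rule is linked. □

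*Proof of (c).* Use (5) with $p=1/g(\pi)$. By (6), the origin is SPAS. A tuner of order zero gives a continuous function $p:\mathbb C\setminus\{0\}\to[1,\infty)$. Assume that the closed loop has no orbit of period two. We show that it has a nonzero fixed point. Either kind of orbit contradicts (2).

Write $\xi=2^s\mathbf e(\theta)$ and define $\psi(s,\theta)=p(\xi)-\theta$ on $\mathbb R^2$. Then $\psi(s,\theta+1)=\psi(s,\theta)-1$. With congruences taken modulo $1$, (5) gives the following.

- If $\psi\equiv-\frac14$, then $\xi^+=2^{s+1}\mathbf e(\theta-\frac14)$.
- If $\psi\equiv\frac14$, then $\xi^+=2^{s-1}\mathbf e(\theta+\frac14)$.
- If $\psi\equiv0$ and $p(\xi)\le2^{-s}$, then $\xi^+=\xi$.

The sets $L=\{\theta\le0\}$ and $R=\{\theta\ge1+\max_{|\xi|=2^s}p(\xi)\}$ are connected, with $\psi\ge1$ on $L$ and $\psi\le-1$ on $R$. By Fact 2, a component $D$ of $\{\psi=-\frac14\}$ separates $L$ from $R$, and so does a component $D_0$ of $\{\psi=0\}$. Each of them meets every line $s=\text{const}$ in a nonempty compact set. Put
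$$m(s)=\max\{\theta:(s,\theta)\in D\}.$$
A point with $\theta>m(s)$ is joined to $R$ by a ray that misses $D$. Consequently,
$$\text{a connected set that meets }L\text{ and misses }D\text{ lies in }\{\theta<m(s)\}.\tag{10}$$

Since there is no orbit of period two, $\psi$ omits the values $\frac14+\mathbb Z$ on the connected set $D+(1,-\frac14)$. It is therefore bounded on that set. For a large integer $N$, the two translates
$$D+(1,-\tfrac14-N)\qquad\text{and}\qquad D_0-(0,N)$$
both meet $L$, and $\psi>0$ on both. So (10) applies to both.

The first translate gives $m(s)<m(s+1)+N+1$, and hence $m(-k)\le m(0)+k(N+1)$ for $k\in\mathbb N$. The second gives $\theta<m(s)+N$ on $D_0$. At a point of $D_0$ with $s=-k$ we conclude that
$$p=\theta<m(0)+N+k(N+1)\le2^k$$
when $k$ is large. This point gives a nonzero fixed point, and Theorem II.1 is proved. □

### E. Exponential Convergence

We first build a continuous device that carries a variable across a long interval, but moves it appreciably only a few times while its input is nearly constant.

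**Construction IV.5 (A dyadic latch).** Fix an integer $N\ge1$. For $0\le i\le N$ define a continuous self-map $\zeta_i$ of $[0,2^N]$ by
$$\zeta_i(u)=a+2^i\min\{u-a,1\}\qquad\text{for }u\in[a,a+2^i],\quad a\in2^i\mathbb Z.$$
Put $\zeta_{N+1}\equiv2^N$, so that $\mathrm{id}=\zeta_0\le\zeta_1\le\dots\le\zeta_{N+1}$. Put $\zeta_{-i}(u)=2^N-\zeta_i(2^N-u)$. Define $\zeta_s$ for real $|s|\le N+1$ by linear interpolation. ◇

**Claim IV.4.** *Let $u(t)=\zeta_{s(t)}(u(t-1))$, where all $s(t)$ lie in an interval of length $1$. Then the sequence $u$ splits into at most nine consecutive runs, each contained in an interval of length $2$.*

*Proof.* All $s(t)$ lie in some $[i-1,i+1]$ with $i$ an integer and $|i|\le N$. By symmetry, assume that $i\ge0$. If $i=0$, the maps preserve every interval $[a,a+2]$ with $a$ even, and one run suffices.

If $i\ge1$, the sequence is nondecreasing and stays in a dyadic interval of length at most $2^{i+1}$. That interval contains at most five multiples $a$ of $2^{i-1}$. A term in a gap $(a+1,a+2^{i-1})$ is followed by a term that is at least $a+2^{i-1}$. So the terms lie in at most five intervals $[a,a+1]$, except for at most one term in each of four gaps. ◇

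*Proof of Theorem II.2.* Put $y=|\xi|_{\mathcal A}$ and $M=C+1$. Choose an integer $T$ with $C\lambda^T\le1/4$, and put $Q=M^{9T}$. Choose an integer $b$ with $2^{b-9}\ge Q$, and put $H=bT$. For $j\in\mathbb Z$ we now use the notation
$$l_j=M^{3\operatorname{sgn}(j)(2^{|j|}-1)},\qquad p_j=4Q^2M^{6\cdot2^{|j|}},\qquad\delta_j=l_{j-1}/Q^2.$$
Let $W_j=[l_{j-1},M^2l_j]$, and let $J_j$ be the closed interval with endpoints $p_{j-1}$ and $p_j$. Then
$$p\ge M^3l_j,\qquad1/p\le\delta_j/4\qquad\text{for all }p\in J_j.\tag{11}$$
Below, $c$ denotes constants that do not depend on $j$ or on the solution.

*The tuner.* Let $\Lambda_j=C(\max J_j)^\nu$ and $\eta_j=\delta_j/(4T\Lambda_j^T)$. Let $N_j$ be the least positive integer with $2^{1-N_j}|J_j|\le\eta_j$. Then $N_j\le c2^{|j|}$. Identify $J_j$ affinely with $[0,2^{N_j}]$, sending $p_{j-1}$ to $0$. Construction IV.5 then gives self-maps $\zeta^j_s$ of $J_j$.

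Define $s_j:W_j\to\mathbb R$ to equal $-N_j-1$ on $[l_{j-1},M^2l_{j-1}]$, to equal $N_j+1$ on $[l_j,M^2l_j]$, and to be affine in $\log w$ in between. The middle interval has logarithmic length at least $2^{|j|-1}\log M$. The functions $s_j$ therefore have a common Lipschitz constant $L$ with respect to $\log w$. Choose $\varepsilon>0$ such that
$$LH\varepsilon\le1,\qquad(2M^H)^{2LH\varepsilon}\le\sqrt2.\tag{12}$$
For $w=\max\{|z_1|,y\}\in W_j$, set
$$p=\zeta^j_{s_j(w)}\big(\mathbf P_{J_j}(1/|z_2|)\big),\qquad z_1^+=e^{-\varepsilon}w,\qquad z_2^+=1/p,$$
where $\mathbf P_{J_j}(\infty)=\max J_j$. On the overlap $W_j\cap W_{j+1}=[l_j,M^2l_j]$, both formulas give $p=p_j$. So the tuner is well defined and continuous off the target.

By (11), $p\ge\max\{w,1/w\}$. Thus (E1) shows that a step from $w\le l_j$ ends with $y\le Ml_j$, and that the frozen gain $p_j$ then keeps $y\le M^2l_j$. As in Claim IV.1,
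$$w(t_0)\le l_j\quad\Longrightarrow\quad w(t)\le M^2l_j\ \text{ for all }t\ge t_0.\tag{13}$$

We next show that if $w(0)\le l_j$, then $w\le l_{j-1}$ at some time not exceeding $c2^{|j|}$. Until that happens we have $w\in W_j$, and $p(t)=\zeta^j_{s_j(w(t))}(p(t-1))$ for $t\ge1$. The following estimates concern this period.

*Blocks and rounds.* Put $v=\max\{y,\delta_j\}$. By (E1) and (11), every step satisfies $v^+\le Mv$.

Consider a block of $T$ steps whose gains lie in an interval of length $\eta_j$. Compare it with the solution whose gain is frozen at the first value. Both states have $y\le M^3l_j$ at the start of each step. By (E2) and (11), their final distance is at most $T\Lambda_j^T\eta_j=\delta_j/4$. Hence $y(t+T)\le y(t)/4+\delta_j/2$, which gives
$$v(t+T)\le\max\{v(t)/2,\delta_j\}.\tag{14}$$

Divide time into *rounds* of $b$ blocks. Call a round, or an initial part of one, *calm* if the values $s_j(w)$ used in it lie in an interval of length $1$. By Claim IV.4, (14) fails for at most eight of its complete blocks. If the round starts with $v=v_0$, it follows that
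$$\begin{aligned}
&v\le Qv_0&&\text{after any calm initial part},\\
&v\le\max\{v_0/2,Q\delta_j\}&&\text{after a whole calm round}.
\end{aligned}\tag{15}$$
Any other round multiplies $v$ by at most $M^H$.

*The residual becomes small.* The quantity $\log w$ falls by at most $\varepsilon$ per step, and stays in an interval of length at most $c2^{|j|}$. Its total variation over $k$ rounds is thus at most $2\varepsilon Hk+c2^{|j|}$. Hence the number $B$ of these rounds that are not calm satisfies
$$B\le2LH\varepsilon k+c2^{|j|}.$$
If $v>Q\delta_j$ at the end of each of the first $k$ rounds, then (15) and (12) give
$$\delta_j\le2^{-k}(2M^H)^Bv(0)\le2^{-k/2}e^{c2^{|j|}}\delta_j.$$
So $k\le c2^{|j|}$. Within $c2^{|j|}$ steps, therefore, either the period is over or a round ends with $v\le Q\delta_j$.

*The tuner follows.* From the end of that round, $y\le Q^2\delta_j=l_{j-1}$ for the rest of the period. To see this, use induction on time. As long as the bound has held, $w$ has equalled $z_1$ and has shrunk by exactly $e^{-\varepsilon}$ per step. By (12), all rounds and initial parts since then have been calm. By (15), each completed round has ended with $v\le Q\delta_j$, and the bound holds at the next time.

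Since $w$ now shrinks by $e^{-\varepsilon}$ per step, the period ends within a further $c2^{|j|}$ steps.

*The rate.* Sum these times and use (13). If $w(0)\le l_j$ with $j\ge0$, then for every $i\ge0$,
$$w(t)\le M^2l_{-i}=M^{5-3\cdot2^i}\qquad\text{for }t\ge c(2^j+2^i).$$
Together with (13), this gives $w(t)\le K_je^{-2\mu t}$ for constants $K_j$ and a number $\mu>0$ independent of $j$. By (13) we also have $w(t)\le\chi_0(w(0))$ for some $\chi_0\in\mathcal K_\infty$. The geometric mean of the two bounds yields $w(t)\le\chi_1(w(0))e^{-\mu t}$ for some $\chi_1\in\mathcal K_\infty$. Finally, $y\le w$, $|z_1|\le w$ and $0<z_2(t+1)\le w(t)$. □

### F. Continuous Time

*Proof of Theorem II.3.* By (B), Construction IV.1 can also be continued upward, with $\rho_{k+1}\ge2\rho_k$. Then, for each $k\in\mathbb Z$, $(S_k)$ holds for all large $p$.

Let $l$ range over the integer powers of $8$. Choose a continuous $\varphi:(0,\infty)\to[1,\infty)$ that is constant on each $[l,5l]$. Take it so large that its values on $[l/8,5l]$ satisfy $(A_{2^{-11}l,\,4l})$, and satisfy $(S_k)$ for $2^k=l$ and $2^k=l/64$. Put $G=\gamma\circ\varphi$ and $w=\max\{z,y\}$.

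We first show that
$$w(t_0)\le l\quad\Longrightarrow\quad w(t)\le4l\ \text{ for all }t\ge t_0.\tag{16}$$
Otherwise there is a time interval on which $w$ starts at $l$, stays in $[l,5l]$ and ends above $4l$. The gain is constant on it, so $y\le2l$. Then $\dot z\le0$ whenever $z\ge4l$, and so $w\le4l$, a contradiction.

Since $\dot z\ge-z$, and $\dot z>0$ when $z=0<y$, solutions stay away from the target on bounded time intervals. By (16) they exist for all time.

Suppose that $\inf_tw(t)>0$. By (16), after a shift of time we have $l/8<w\le4l$ for some $l$. We claim that $z$ is eventually monotone. If $\dot z<0$ at some time, then $y<l/64$ at that time. On any later interval on which $l/64\le y\le l/16$, we have $w=z$ and $\dot z=0$, so the gain is frozen. By $(S_k)$, $y$ never again exceeds $l/32$. Thus $z=w>2y$ from then on, and $z$ is nonincreasing. This proves the claim.

Hence $z$ converges to some $z_*$. The solution stays in a compact set that misses the target, so $\dot z$ is uniformly continuous and therefore tends to zero. The two terms in (4) are never both positive. All limit points of $y$ thus lie in $[2^{-8}z_*,z_*/2]$, and $w\to z_*\in[l/8,4l]$. By the Arzelà–Ascoli theorem, a sequence of time shifts converges to a $\varphi(z_*)$-solution with $2^{-11}l\le y\le2l$ at all times. This contradicts $(A_{2^{-11}l,\,4l})$. So $\inf_tw(t)=0$.

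Finally, let $l<l'$ be powers of $8$. If solutions from $\{w\le l'\}$ could stay in $\{w\ge l\}$ for arbitrarily long times, a limit of them would stay in the compact set $\{l\le w\le4l'\}$ forever. We have just excluded this. Together with (16), this gives uniform global stability and uniform global attractivity, which is the estimate (2). □

## V. Conclusions

For regular discrete-time systems, the worst-case memory needed to turn SPAS into global asymptotic stability depends only on the topology of the tuning rule, and is $0$, $1$ or $\infty$. Under a linked rule, a SPAS set that is not an attractor for any fixed gain becomes globally asymptotically stable once a single tuning state is added, and the enlarged system has a smooth strict Lyapunov function.

The functions $\kappa$ and $G$ are built from the system's stability and reachability bounds, so the tuner is not model-free. We have not determined whether the second state in Theorem II.2 is necessary, or whether (B) can be removed from Theorem II.3.

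## References

[1] K. Kvaternik, "A characterization of semiglobal, practical, asymptotic stability for gain-parametrized systems," arXiv:1905.08163, 2019.

[2] L. Moreau and D. Aeyels, "Practical stability and stabilization," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[3] A. Chaillet and A. Loría, "Uniform semiglobal practical asymptotic stability for non-autonomous cascaded systems and applications," arXiv:math/0503039, 2005.

[4] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026, 1999.

[5] A. R. Teel, "Linear systems with input nonlinearities: Global stabilization by scheduling a family of $H_\infty$-type controllers," *Int. J. Robust Nonlinear Control*, vol. 5, 1995.

[6] P. Morin, R. M. Murray and L. Praly, "Nonlinear rescaling of control laws with application to stabilization in the presence of magnitude saturation," in *Proc. IFAC NOLCOS*, 1998.

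[7] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[8] C. Prieur, "Uniting local and global controllers with robustness to vanishing noise," *Math. Control Signals Systems*, vol. 14, 2001.

[9] R. G. Sanfelice and C. Prieur, "Robust supervisory control for uniting two output-feedback hybrid controllers with different objectives," arXiv:1308.3916, 2013.

[10] C. T. Yilmaz, M. Diagne and M. Krstic, "Perfect tracking of time-varying optimum by extremum seeking," arXiv:2402.14178, 2024.

[11] A. Shakouri, M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[12] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 36, 1991.

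[13] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[14] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

[15] C. M. Kellett and A. R. Teel, "Smooth Lyapunov functions and robustness of stability for difference inclusions," *Systems Control Lett.*, vol. 52, 2004.

[16] R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[17] M. H. A. Newman, *Elements of the Topology of Plane Sets of Points*, 2nd ed. Cambridge University Press, 1951.
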